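\documentclass{svproc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{url}

\newcommand{\1}{\mathbf{1}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter
\title{A Short Proof of the Entropy Bound for Piecewise H\"{o}lder Graphon Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Entropy Bound for Graphon Models}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the explicit bound of Loehde-Woolard and Meyer on the entropy of a random graph sampled from a piecewise H\"{o}lder graphon. The proof applies one standard entropy inequality twice: first to separate the node positions from the randomness of the edges, and then to reduce the geometry of the pieces to a single line. It needs no covering theorem for convex boundaries and no analysis of the binary entropy function. The resulting inequality implies the original one with all of its constants, and removes a logarithmic factor and the surface area terms. We illustrate it on the stochastic block model and the random geometric graph model.

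\keywords{network entropy, graphon, network compression, Han's inequality, random geometric graph}
\end{abstract}

\section{Introduction}\label{sec:intro}

The entropy of a random graph determines, to within one bit, the expected length of its best prefix-free encoding \cite{cover}. Its growth with the number of nodes $n$ has been studied for the stochastic block model (SBM) \cite{abbe}, for the hard random geometric graph (RGG) \cite{vcb}, and for the graphon models that contain both. For any graphon the entropy per pair of nodes has a limit \cite{janson}, but without some regularity the convergence can be arbitrarily slow \cite{hn}. Baker et al.\ \cite{baker} obtained the rate $O(\frac{\log n}{n})$ for soft geometric graphs with a H\"{o}lder connection function. Loehde-Woolard and Meyer \cite{lwm} extended this, with explicit constants, to graphons that are H\"{o}lder on each of finitely many polytopes. Their proof, the only one we know of, compares the graphon with its averages over the cells of a grid. It estimates the error through a continuity lemma and a series expansion for the binary entropy function, counts the cells that meet a discontinuity with a covering theorem of Lassak \cite{lassak}, and treats the cells at the boundary of the latent space separately. In this paper we keep the grid and dispense with the other steps. The only geometric fact we need about a convex set is that it meets a line in an interval, and the only estimate we need for the binary entropy is that it is at most one.

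Section~\ref{sec:back} fixes notation and proves the one lemma we use. Section~\ref{sec:main} states the result of \cite{lwm} and our sharper form of it, followed by two examples, and Section~\ref{sec:concl} contains closing remarks. The complete proofs are in Appendix~\ref{app}.

\section{Background}\label{sec:back}

All graphs are simple and have vertex set $\{1,\dots,n\}$, where $n\geq2$. Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Random Graphs and Graphons}

As in \cite{lwm}, the latent space $\Omega\subset\rr^d$ is a product of intervals which has volume one and lies in a cube of side $\ell$. Thus $\ell\geq1$, and $\Omega^2$ has diameter at most $\ell\sqrt{2d}$. (Remark~\ref{rem:general} covers other shapes.) A \emph{graphon} is a measurable map $W:\Omega^2\to[0,1]$ with $W(x,y)=W(y,x)$. To sample the graph $G(n,W)$, draw independent uniform points $X_1,\dots,X_n\in\Omega$ and then join each pair $i<j$ independently with probability $W(X_i,X_j)$. We write
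\[\rho=\sup W-\inf W.\]

Following \cite{lwm}, we call $W$ \emph{piecewise H\"{o}lder with polytope domain} if $\Omega^2$ is partitioned into pieces $A_t=\Omega^2\cap R_t$, $1\leq t\leq T$, where each $R_t$ is a bounded intersection of finitely many open or closed half-spaces, and
\[|W(z)-W(z')|\leq L_t\|z-z'\|^{\alpha_t}\qquad(z,z'\in A_t)\]
with $L_t\geq0$ and $0<\alpha_t\leq1$. We put $L=\max_tL_t$ and $\alpha=\min_t\alpha_t$. The further requirement in \cite{lwm} that the pieces have non-empty interior will not be needed.

We say that a finite Borel partition of $\Omega^2$ has \emph{at most $b$ crossings} if every axis-parallel segment in $\Omega^2$, after the removal of at most $b$ points, falls into intervals that each lie in a single piece. A partition into $T$ convex pieces has at most $T-1$ crossings, since each piece meets the segment in an interval. In particular this holds for a polytope domain.

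\subsection{Entropy and Graphs}

We use $H$ for entropy, $I$ for mutual information, and $h(p)$ for the entropy of a Bernoulli$(p)$ variable. We take for granted the chain rules, the fact that conditioning does not increase entropy, and the bound $\log N$ on the entropy of a variable with $N$ values \cite[Ch.~2]{cover}. The quantity to be estimated is
\[\Delta_n=\frac{H(G(n,W))}{\binom n2}-\iint_{\Omega^2}h(W(x,y))\dd x\dd y.\]
Janson \cite[Th.~D.5]{janson} proves that $\Delta_n\geq0$ and $\Delta_n\to0$; we do not rely on this.

The following lemma is well known. It is a form of Han's inequality \cite{han}, or of the tensorization of entropy \cite[Ch.~4]{blm}; see also \cite{raginsky}. For a tuple $V$, let $V_{-j}$ denote $V$ with its $j$-th entry omitted.

\begin{lemma}\label{lem:han}
Let $V_1,\dots,V_s$ be independent, and let $Y$ be a function of $V=(V_1,\dots,V_s)$ with finitely many values. Then
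\[H(Y)\leq\sum_{j=1}^sH(Y\mid V_{-j}).\]
\end{lemma}

\begin{proof}
By the chain rule, $H(Y)=I(Y;V)=\sum_jI(Y;V_j\mid V_{<j})$. Independence gives $I(V_{>j};V_j\mid V_{<j})=0$, so
\[I(Y;V_j\mid V_{<j})\leq I(Y,V_{>j};V_j\mid V_{<j})=I(Y;V_j\mid V_{-j})=H(Y\mid V_{-j}).\]
The last equality holds because $V$ determines $Y$. \qed
\end{proof}

\section{Convergence of Entropy for Piecewise H\"{o}lder Graphons}\label{sec:main}

The main result of \cite{lwm}, Proposition~5 in that paper, reads as follows.

\begin{proposition}[Loehde-Woolard and Meyer, \cite{lwm}]\label{prop:lwm}
Suppose that $W$ is piecewise H\"{o}lder with polytope domain. Let $m=Cn^\gamma\geq1$, where $\gamma>0$ and $C\geq L^{1/\alpha}\ell\sqrt{2d}$. Then
\begin{equation}\label{eq:lwm}
0\leq\Delta_n\leq\frac{dn\log m}{\binom n2}+a_1\frac{\log m}{m^\alpha}+\frac{a_2}{m^\alpha}+\frac{a_3}{m}+\frac{a_4}{m^2}.
\end{equation}
Here, with $K=L(\ell\sqrt{2d})^\alpha$, $\theta=-\rho\log\rho+\rho/\ln2$, and $|\partial\Omega|$ the surface area of $\Omega$,
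\begin{align*}
a_1&=\alpha K\ell^{2d}, & a_2&=K(1/\ln2-\log K)\ell^{2d},\\
a_3&=4d(T-1)\ell^{2d}\theta+2|\partial\Omega|\ell, & a_4&=|\partial\Omega|^2\ell^2.
\end{align*}
When $\Omega=[0,1]$, the terms containing $|\partial\Omega|$ may be dropped.
\end{proposition}

As usual $0\log0=0$. The condition $m\geq1$ is implicit in \cite{lwm}, where $m$ counts the cells along one side of the grid. We do not assume that $m$ is an integer. We will obtain Proposition~\ref{prop:lwm} by substitution into the following inequality.

\begin{proposition}\label{prop:main}
Let $W$ be a graphon, and let $A_1,\dots,A_T$ be a partition of $\Omega^2$ with at most $b$ crossings. Let $k\geq1$ be an integer. Suppose that $|W(z)-W(z')|\leq\omega$ whenever $z,z'$ lie in the same piece and $\|z-z'\|\leq\ell\sqrt{2d}/k$. Then
\begin{equation}\label{eq:main}
0\leq\Delta_n\leq\frac{dn\log k}{\binom n2}+\min\Big\{\rho,\ \omega+\frac{2db\rho}{k}\Big\}.
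\end{equation}
\end{proposition}

The idea is to decide each edge by comparing $W(X_i,X_j)$ with an independent uniform threshold, as in the Aldous--Hoover representation \cite{aldous}. By Lemma~\ref{lem:han}, it is enough to bound the entropy of the graph when the thresholds are known. As in \cite{janson,baker,lwm}, we first reveal the grid cell of each node. If we also reveal which piece contains $(X_i,X_j)$, then the edge is determined unless its threshold falls in an interval of length $\omega$. This is the familiar comparison of a noisy channel with an erasure channel. It remains to bound the cost of revealing the piece. A second use of Lemma~\ref{lem:han} lets us do so with all coordinates but one held fixed, and on a line the piece changes at most $b$ times. Appendix~\ref{app} gives the details.

For a polytope domain and $k\geq\ell\sqrt{2d}$, inequality \eqref{eq:main} gives
\[\Delta_n\leq\frac{dn\log k}{\binom n2}+L\Big(\frac{\ell\sqrt{2d}}{k}\Big)^\alpha+\frac{2d(T-1)\rho}{k}.\]
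In contrast with \eqref{eq:lwm}, the H\"{o}lder term carries no logarithm. The choice $k=\lceil n^{1/\alpha}\rceil$ yields $\binom n2\Delta_n\leq\frac d\alpha n\log n+O(n)$, and in particular $\Delta_n=O(\frac{\log n}{n})$.

\subsection{Bounds for the Stochastic Block Model}

Consider an SBM with $q$ communities, community probabilities $v_i$ and connection probabilities $\Phi_{ij}$. Its graphon on $[0,1]^2$ is constant on each rectangle of a $q\times q$ array, so we may take $\omega=0$ and $b=q-1$. With $k=n-1$, Proposition~\ref{prop:main} gives
\[0\leq H(G)-\binom n2\sum_{i,j}v_iv_jh(\Phi_{ij})\leq n\log(n-1)+(q-1)\rho n.\]
The corresponding upper bound in \cite{lwm} has leading term $(1+\sqrt2/4)\,n\log n$. Neither has the right order for a fixed block model: conditioning on the community labels gives the upper bound $n\log q$, in agreement with the $O(n)$ of Abbe \cite{abbe}.

\subsection{Bounds for the Random Geometric Graph Model}\label{sec:rgg}

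The hard RGG on $[0,1]^d$ with threshold $\tau$ has as its graphon the indicator of the convex set $\{(x,y):\|x-y\|\leq\tau\}$. This set and its complement form a partition with at most two crossings, although for $d\geq2$ they need not be unions of polytopes. Here $h(W)=0$, $\omega=0$ and $\rho\leq1$, so $k=n-1$ gives
\begin{equation}\label{eq:rgg}
H(G)\leq dn\log(n-1)+2dn
\end{equation}
for all $d$ and $\tau$. The bound in \cite{lwm} is for $d=1$ and again has leading term $(1+\sqrt2/4)\,n\log n$. An explicit estimate with the same leading term as \eqref{eq:rgg} appears in the proof of Theorem~1 of Vippathalla et al.\ \cite{vcb}, where it comes from Warren's theorem on sign patterns of polynomials.

\section{Concluding Discussion}\label{sec:concl}

We have derived the bound of \cite{lwm} from elementary properties of entropy. The shape of the pieces enters only through the number of times an axis-parallel line passes from one to another. The rate $O(\frac{\log n}{n})$ cannot be improved over the whole class, since the RGG with $d=1$ and $0<\tau\leq1/2$ has a polytope domain and satisfies $H(G)\geq n\log n-o(n\log n)$ \cite[Th.~2]{vcb}. We make no claim that the coefficient $d/\alpha$ is optimal in general.

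\begin{thebibliography}{99}

\bibitem{abbe}
Abbe, E.: Graph compression: The effect of clusters. In: 54th Annual Allerton Conference on Communication, Control, and Computing, pp. 1--8 (2016)

\bibitem{aldous}
Aldous, D.J.: Representations for partially exchangeable arrays of random variables. J. Multivariate Anal. \textbf{11}, 581--598 (1981)

\bibitem{baker}
Baker, O., Vippathalla, P.K., Coon, J.P., Dettmann, C.P., Badiu, M.A.: Compression limits of soft random geometric graphs. Preprint, \url{https://people.maths.bris.ac.uk/~macpd/baker/Compression_SRGG.pdf}

\bibitem{blm}
Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)

\bibitem{cover}
Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)

\bibitem{han}
Han, T.S.: Nonnegative entropy measures of multivariate symmetric correlations. Information and Control \textbf{36}, 133--156 (1978)

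\bibitem{hn}
Hatami, H., Norine, S.: The entropy of random-free graphons and properties. arXiv:1205.3529 (2012)

\bibitem{janson}
Janson, S.: Graphons, cut norm and distance, couplings and rearrangements. New York Journal of Mathematics Monographs (2013)

\bibitem{lassak}
Lassak, M.: Covering the boundary of a convex set by tiles. Proc. Amer. Math. Soc. \textbf{104}, 269--272 (1988)

\bibitem{lwm}
Loehde-Woolard, C., Meyer, F.G.: Explicit bounds on the entropy of piecewise H\"{o}lder graphon models. arXiv:2608.26501 (2026)

\bibitem{raginsky}
Raginsky, M., Rakhlin, A., Tsao, M., Wu, Y., Xu, A.: Information-theoretic analysis of stability and bias of learning algorithms. In: IEEE Information Theory Workshop (2016)

\bibitem{vcb}
Vippathalla, P.K., Coon, J.P., Badiu, M.A.: On the entropy of a random geometric graph. In: IEEE International Symposium on Information Theory (2026). arXiv:2601.10778

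\end{thebibliography}

\appendix
\section{Proofs of Propositions \ref{prop:main} and \ref{prop:lwm}}\label{app}

\subsection*{Proof of Proposition \ref{prop:main}}

\emph{Step 1: from the graph to one edge.}
Let $X=(X_1,\dots,X_n)$, and let $U=(U_{ij})_{i<j}$ be uniform variables on $[0,1]$, independent of each other and of $X$. We realize $G=G(n,W)$ through the edge indicators $E_{ij}=\1\{U_{ij}<W(X_i,X_j)\}$. Applying Lemma~\ref{lem:han} to the pair $(X,U)$, we get
\[H(G\mid X)\leq H(G)\leq H(G\mid X)+H(G\mid U).\]
The edges are independent given $X$, so $H(G\mid X)=\binom n2\iint h(W)$. Hence
\begin{equation}\label{eq:one}
0\leq\binom n2\Delta_n\leq H(G\mid U).
\end{equation}

Cut each side of $\Omega$ into $k$ equal intervals, and let $M_i$ be the one of the $k^d$ resulting cells that contains $X_i$. Put
\[Z=(X_1,X_2),\qquad Q=(M_1,M_2),\qquad Y_u=\1\{u<W(Z)\}.\]
Revealing first the cells and then the edges gives
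\begin{align}
H(G\mid U)&\leq\sum_iH(M_i)+\sum_{i<j}H(E_{ij}\mid M_i,M_j,U_{ij})\nonumber\\
&\leq dn\log k+\binom n2\int_0^1H(Y_u\mid Q)\dd u.\label{eq:two}
\end{align}

\medskip\noindent
\emph{Step 2: from the edge to its piece.}
The variable $Y_u$ has at most one bit of entropy, and it is constant unless $u$ lies in the interval $J=[\inf W,\sup W]$ of length $\rho$. So the integral in \eqref{eq:two} may be taken over $J$, and it is at most $\rho$.

Let $S$ be the index of the piece containing $Z$. A product of two cells has diameter at most $\ell\sqrt{2d}/k$, so each value of $(Q,S)$ confines $W(Z)$ to an interval of length at most $\omega$. The reasoning just used, applied to each value of $(Q,S)$ and averaged, gives $\int_0^1H(Y_u\mid Q,S)\dd u\leq\omega$. Therefore
\begin{equation}\label{eq:three}
\int_JH(Y_u\mid Q)\dd u\leq\int_J\big[H(S\mid Q)+H(Y_u\mid Q,S)\big]\dd u\leq\rho H(S\mid Q)+\omega.
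\end{equation}

\medskip\noindent
\emph{Step 3: from the piece to a line.}
Fix the values $Z_{-r}$ of all but the $r$-th of the $2d$ real coordinates of $Z$. Then $Z$ is uniform on an axis-parallel segment, and $Q$ records which of $k$ equal parts of this segment contains $Z$. Along the segment, $S$ changes at no more than $b$ points. If $b_j$ of them lie in the $j$-th part, then on that part $S$ almost surely takes one of at most $1+b_j\leq2^{b_j}$ values, and so has entropy at most $b_j$. Since $\sum_jb_j\leq b$, averaging over the parts and then over $Z_{-r}$ gives $H(S\mid Q,Z_{-r})\leq b/k$.

Given $Q$, the point $Z$ is uniform on a box, so its coordinates are independent. Lemma~\ref{lem:han}, applied for each value of $Q$, now yields
\begin{equation}\label{eq:four}
H(S\mid Q)\leq\sum_{r=1}^{2d}H(S\mid Q,Z_{-r})\leq\frac{2db}{k}.
\end{equation}
Thus the integral in \eqref{eq:two} is at most $\min\{\rho,\ \omega+2db\rho/k\}$, and \eqref{eq:one} gives \eqref{eq:main}. \qed

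\subsection*{Proof of Proposition \ref{prop:lwm}}

Only a comparison of constants remains. Let $\psi(x)=x\log(e/x)$. This function increases on $[0,1]$ and is at least $2x$ on $[0,1/2]$, so $\psi(x)\geq\min\{1,2x\}$ on $[0,1]$. Put $\eps=K/m^\alpha$, which is at most 1 by the condition on $C$. By the definitions of the constants,
\[a_1\frac{\log m}{m^\alpha}+\frac{a_2}{m^\alpha}=\ell^{2d}\psi(\eps)\geq\min\{1,2\eps\},\qquad\theta=\psi(\rho)\geq\rho.\]
Apply Proposition~\ref{prop:main} with $b=T-1$ and
\[k=\lfloor m\rfloor\geq m/2,\qquad\delta=\ell\sqrt{2d}/k,\qquad\omega=\min\{1,\max_tL_t\delta^{\alpha_t}\}.\]
As $\log k\leq\log m$ and $1\leq\ell\leq\ell^{2d}$, it suffices to check that
\begin{equation}\label{eq:compare}
\min\Big\{\rho,\ \omega+\frac{2d(T-1)\rho}{k}\Big\}\leq\min\{1,2\eps\}+\frac{4d(T-1)\ell\rho}{m}.
\end{equation}
If $T=1$ or $\delta\leq1$, then $\max_tL_t\delta^{\alpha_t}\leq L\delta^\alpha\leq2\eps$, and \eqref{eq:compare} follows from $k\geq m/2$. Otherwise $T\geq2$ and $m\leq2k<2\ell\sqrt{2d}\leq4d\ell$, so the last term of \eqref{eq:compare} is already at least $\rho$. This proves \eqref{eq:lwm} without the terms containing $|\partial\Omega|$, and hence also the assertion for $\Omega=[0,1]$. \qed

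\begin{remark}\label{rem:general}
Although Proposition~\ref{prop:lwm} concerns products of intervals, the argument extends to any Borel set $\Omega$ of volume one in a cube $\mathcal B$ of side $\ell$, with pieces $A_t=\Omega^2\cap R_t$ as before. Place the grid on $\mathcal B$; Steps 1 and 2 are unchanged. Let $Z'$ be uniform on $\mathcal B^2$, let $Q'$ be its pair of cells, and let $S'$ be the least $t<T$ with $Z'\in R_t$, or $T$ if there is none. Along a line $S'$ changes only at the endpoints of $T-1$ intervals, so Step 3 gives $H(S'\mid Q')\leq4d(T-1)/k$. The event $F=\{Z'\in\Omega^2\}$ has probability $\ell^{-2d}$, and given $F$ the pair $(S',Q')$ has the law of $(S,Q)$. Hence
\[\ell^{-2d}H(S\mid Q)\leq H(S'\mid Q',\1_F)\leq\frac{4d(T-1)}{k},\]
and \eqref{eq:main} holds with $2(T-1)\ell^{2d}$ in place of $b$. For integer $m$, the comparison above with $k=m$ gives \eqref{eq:lwm} for such $\Omega$, again without the surface area terms.
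\end{remark}

\end{document}
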